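# On the Minimax Sample Complexity of Welfare-Centric Fair Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to logarithmic factors, how much exploration the *adversarial-fair KWIK* (KWIK-AF) model of Cousins et al. (2024) requires. Consider $S$ states, $A$ actions, $g$ beneficiaries, rewards in $[0,1]$, and 1-Lipschitz welfare. Their E⁴ algorithm takes $\tilde O\big(S^2A/(\varepsilon^3(1-\gamma)^6)\big)$ exploration actions. For $\varepsilon\le1$, we give a learner that takes
$$\tilde O\left(\frac{SA}{\varepsilon^2(1-\gamma)^3}\cdot\min\left\{S,\ g,\ \frac1{\varepsilon^2(1-\gamma)^2}\right\}\right).$$
It needs no resets or simulator, and it runs in polynomial time for concave welfare. We prove a matching lower bound, which holds already for egalitarian welfare with endowments. Our learner outputs mixtures of finite-memory policies. A variant that outputs stationary policies attains the bound with $S$ in place of the minimum.

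**Keywords:** Fair RL · Vector-Valued MDP · KWIK Learning · Minimax Sample Complexity

## 1 Introduction

A deployed policy affects many groups, and the accepted way to weigh their interests may change after learning has begun. Cousins et al. (2024) capture this with the KWIK-AF model of reinforcement learning (RL). An adversary names a welfare function at every step. The agent either takes an exploration action or outputs a policy, which must be nearly welfare-optimal from the current state. After any output, the adversary may relocate the agent.

Exploration actions carry no fairness guarantee, so their number is the cost that society pays for learning. The main theorem of Cousins et al. (their theorem 4.4) bounds this number by
$$O\left(S^2A\left(\tfrac{\lambda R}{\varepsilon(1-\gamma)}\log_{1/\gamma}\tfrac{\lambda R}{\varepsilon(1-\gamma)}\right)^3\log\tfrac{SAg}\delta\right)$$
for $\lambda$-Lipschitz welfare and rewards at most $R$. Writing $H=1/(1-\gamma)$, this is $\tilde O(S^2AH^6(\lambda R/\varepsilon)^3)$. We know of no better bound for the model. We show that the minimax rate is $\tilde\Theta(SADH^3(\lambda R/\varepsilon)^2)$, where
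$$D\doteq\min\{S,\ g,\ \alpha^{-2}\}\qquad\text{and}\qquad\alpha\doteq\frac{\varepsilon}{\lambda RH}.$$

The paper makes four contributions.

1. Section 3 builds a *tracker*, which explores on behalf of many scalar tasks at once and certifies all of them with one error bound per state.
2. Section 4 combines two trackers into the *Optimize–Freeze–Evaluate* (OFE) learner. For $\varepsilon\le\lambda R$, the resulting bound improves on that of E⁴ by a factor $(S/D)H^3\lambda R/\varepsilon$, up to logarithms (theorem 4.4).
3. If outputs must be stationary, as those of E⁴ are, we still gain the factor $H^3\lambda R/\varepsilon$ (theorem 4.3).
4. We prove that all three terms of $D$ are needed (theorem 4.5). In particular, no learner is at once linear in $S$, quadratic in $1/\varepsilon$, and polylogarithmic in $g$.

### 1.1 Related Work

KWIK-AF descends from E³ (Kearns and Singh, 2002) and KWIK learning (Li et al., 2011). For one reward and a simulator, the minimax rate is $\tilde\Theta(SAH^3/\varepsilon^2)$ (Azar et al., 2013; Sidford et al., 2018). Mistake bounds of this order are shown by Lattimore and Hutter (2012) for two successors per action, and by Zhang et al. (2021) for very small $\varepsilon$. A mistake bound does not require the agent to know when it is right. Dann et al. (2019) provide such certificates in episodic problems.

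In episodic multi-objective RL, Wu et al. (2021) obtain a factor $\min\{S,g\}$ for linear preferences, and Miryoosefi and Jin (2022) treat convex constraints through reward-free exploration (Jin et al., 2020; Ménard et al., 2021). Chen and Zhang (2026) serve a finite list of rewards at a cost logarithmic in its length. Their evaluation step replays earlier episodes, which a KWIK-AF agent cannot do.

The closest recent result is that of Wang (2026). With a simulator and known rewards, serving all *linear* preferences takes $\tilde\Theta(SAH^3\min\{S,\log(eg)\}/\varepsilon^2)$ samples. We treat nonlinear welfare with unknown rewards and no simulator. Our lower bound shows that nonlinearity turns the logarithmic dependence on $g$ into a linear one, until $D$ saturates.

Several of our tools are borrowed. Monotone variance-reduced updates appear in Sidford et al. (2018) and Zhang et al. (2021), and multiscale difference estimators in Woodruff and Zhou (2021). Exploring greedily on an error bound follows Ménard et al. (2021). Our net is Maurey's (Pisier, 1981), which Wang (2026) also uses, and our freezing rule adapts ball growing (Awerbuch, 1985). The planner is a Fenchel game as in Zahavy et al. (2021). The hard instances use the perturbed transitions of Jin et al. (2020), with slow exits and an action code as in Wang (2026).

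### 1.2 Background

**Multi-Beneficiary MDPs.** Playing action $a\in\mathcal A$ in state $s\in\mathcal S$ draws a reward vector $\boldsymbol r\in[0,R]^g$ and a next state from an unknown distribution. Policies may be randomized and history-dependent, unless we call them stationary. We write $\mathbf V^\pi(s)=\mathbb E\sum_{t\ge0}\gamma^t\boldsymbol r_t$ for the value vector and $\boldsymbol v^\pi(s)=\mathbf V^\pi(s)/(RH)\in[0,1]^g$ for its normalization. Every value vector attainable from $s$ is attained by a stationary randomized policy, since the same is true of occupancy measures (Puterman, 1994).

**On Welfare.** Our upper bounds assume only that $|\mathrm W(\boldsymbol x)-\mathrm W(\boldsymbol y)|\le\lambda\|\boldsymbol x-\boldsymbol y\|_\infty$. A policy $\pi$ is *$\varepsilon$-optimal* for $\mathrm W$ at $s$ if $\mathrm W(\mathbf V^\pi(s))\ge\sup_{\pi'}\mathrm W(\mathbf V^{\pi'}(s))-\varepsilon$. We assume $\alpha\le1$, since otherwise every policy qualifies.

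**Definition 1.1** (KWIK-AF Learner; Cousins et al., 2024). *At step $t$, an adversary presents $\mathrm W_t$ from a given class. The agent may take an exploration action and observe its reward and successor. Otherwise it outputs a policy, and the adversary picks the next state. The agent has sample complexity $\mathrm m$ if, with probability at least $1-\delta$, it takes at most $\mathrm m$ exploration actions in total and every output is $\varepsilon$-optimal for the current $\mathrm W_t$ at the current state.*

The notation $\tilde O$ hides factors polylogarithmic in $S,A,g,H,1/\alpha$ and $\log(1/\delta)$. Running times count real arithmetic operations and queries to values and supergradients of $\mathrm W$.

## 2 Two Cautionary Examples

Two small MDPs motivate our design. Neither is used in the proofs.

**Example 2.1** (Ties Invite Overfitting). *A root leads uniformly to many absorbing leaves. Each leaf offers the rewards $\langle1,0\rangle$ and $\langle0,1\rangle$.*

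Every policy is optimal for utilitarian welfare. Now suppose that the root's samples cover few of the leaves. A policy can split those leaves evenly and give all others to beneficiary 1. It is then egalitarian-optimal in the empirical MDP and nearly worthless in the true one. We avoid this by fixing candidate policies *before* collecting the data that measure their value vectors.

**Example 2.2** (Fresh Data Are Expensive). *Each of $S/2$ roots leads uniformly to the same $S/2$ leaves. The adversary reveals the roots one at a time.*

An agent that fixes new candidates for each root, and evaluates them from scratch, samples every leaf $S/2$ times over. We therefore let new candidates hand control to old ones, whose evaluations remain valid. The difficulty is to keep the losses from these handovers from accumulating.

## 3 A Model of Certified Exploration

Optimizing and evaluating candidates are instances of one problem, which we isolate here.

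### 3.1 Arenas

**Definition 3.1** (Arena). *An arena is a growing set of at most $Z$ nodes, added in batches that may depend on the entire past. A node $z$ is a copy of a state, and has a successor map $\sigma_z$ that sends each state $s'$ to a copy of $s'$ in the same or an earlier batch. Playing $a$ at $z$ draws $(\boldsymbol r,s')$ from the MDP and moves to $z'=\sigma_z(s')$.*

*There is a fixed set of at most $N$ tasks, where $N\ge1$. Task $j$ has a reward map $\varphi_j:[0,R]^g\to[0,1]$ and nonempty sets $\mathcal A_j(z)$ of permitted actions. Both $\sigma_z$ and $\mathcal A_j(z)$ are fixed when $z$ is added.*

Let $v_j^\pi(z)=(1-\gamma)\mathbb E\sum_t\gamma^t\varphi_j(\boldsymbol r_t)$, and let $v_j^*$ be its maximum over permitted policies. We write $P_{z,a}F=\mathbb E F(z')$.

### 3.2 The Tracker

The tracker has parameters $\eta,\delta_0\in(0,1)$ and $0<\theta\le1/(32H)$. Let $T$ be the least positive integer with
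$$T\ge\frac{80HZA\ell^3\Lambda}{\theta\eta},\qquad\text{where}\quad\ell=1+\log_2T,\quad\Lambda=\ln\frac{16ZANT^2}{\delta_0}.\tag{1}$$

It stores a *width* $e(z)$, initially 1. For each task it stores a lower estimate $L_j(z)$, initially 0, and a permitted action $\pi_j(z)$. Put $U_j=1-L_j-e$. The two *sides* of task $j$ are the pairs $(\varphi,F)=(\varphi_j,L_j)$ and $(1-\varphi_j,U_j)$. For either side and a sample $(\boldsymbol r,z')$, let
$$Y(F)=(1-\gamma)\varphi(\boldsymbol r)+\gamma F(z').$$

**Estimates.** Suppose that the pair $x=(z,a)$ has just been sampled for the $n$th time. Let $F_k$ and $e_k$ be the stored functions just before the $k$th sample of $x$. Let $m_0=2^d$ be the largest power of two not exceeding $(n+1)/2$. For $0\le i\le d$, put $m_i=m_0/2^i$ and $k_i=n-m_i+1$, and let $\hat{\mathbb E}_i$ average over samples $k_i,\dots,n$ of $x$. With $b_i=\sqrt{\Lambda/m_i}$ and $\hat\Delta_i=\hat{\mathbb E}_i[e_{k_{i-1}}-e_{k_i}]$, define
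$$q_F(x)=\hat{\mathbb E}_0Y(F_{k_0})-\frac{\Lambda}{\theta m_0}+\gamma(1-2\theta)\sum_{i=1}^d\Big(\hat{\mathbb E}_i[F_{k_i}-F_{k_{i-1}}]-2b_i\sqrt{\hat\Delta_i}\Big)_+,$$
$$\omega(x)=\gamma(1+2\theta)\hat{\mathbb E}_0e_{k_0}+\frac{4\Lambda}{\theta m_0}-\gamma(1-2\theta)\sum_{i=1}^d\Big(\hat\Delta_i-4b_i\sqrt{\hat\Delta_i}\Big)_+.$$
Unsampled pairs have $\omega=1$. Every function above is averaged only over samples drawn after it was fixed.

**Update.** Next, let $e'=(\max_{a\in\mathcal A}\omega(z,a))_+$. If $e'\ge e(z)$, nothing changes. Otherwise, for each task compute $l=\max_{a\in\mathcal A_j(z)}q_{L_j}(z,a)$. If $l>L_j(z)$, set $\pi_j(z)$ to a maximizer and
$$L_j(z)\leftarrow\min\{l,\ L_j(z)+e(z)-e'\}.$$
Then set $e(z)\leftarrow e'$. Thus $e$ never increases, $L_j$ and $U_j$ never decrease, and all three stay in $[0,1]$.

**Runs.** A *run* may start at any node with $e>\eta$. It repeatedly plays an action in $\operatorname{argmax}_{a\in\mathcal A}\omega(z,a)$ and updates, until it stands on a node with $e\le\eta$.

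**Lemma 3.2** (Tracking). *With probability at least $1-\delta_0$, all runs together take fewer than $T$ steps, and the following hold at all times for every node $z$.*

1. *For every task, $L_j(z)-2\theta\le v_j^{\pi_j}(z)\le v_j^*(z)\le L_j(z)+e(z)+2\theta$.*
2. *Either $e(z)=1$, or $e(z)\ge\gamma P_{z,a}e+2\Lambda/(\theta n_{z,a})$ for every $a$, where $n_{z,a}\ge1$ counts the samples of $(z,a)$.*

*Proof Sketch.* Each $q_F$ is at most a Bellman backup plus $\theta$ times a variance, and these variance terms total at most $2\theta$ along any policy. Short windows are noisy, but they measure only recent changes, whose sum is bounded because $e$ is monotone. Appendix A.1 has the full proof. □

## 4 Algorithms for Minimax-Optimal Fair Learning

Section 4.1 reduces welfare optimization to finitely many scalar tasks. Section 4.2 defines OFE, and section 4.3 states the upper and lower bounds.

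### 4.1 On Planning with a Net

Let $M=\lceil512\ln(4SA)/\alpha^2\rceil$ and $\mathcal N=\{\boldsymbol w\in\frac1M\mathbb Z^g:\|\boldsymbol w\|_1\le1\}$. Counting by coordinates, or by sums of $M$ vectors that are zero or signed basis vectors, gives
$$\ln|\mathcal N|\le\min\{g\ln(2M+1),\ M\ln(2g+1)\}=\tilde O(\min\{g,\alpha^{-2}\}).\tag{2}$$
A *mixture* draws one policy at the outset and follows it thereafter.

**Proposition 4.1** (Planning with a Net). *Fix $s$. Suppose that each $\boldsymbol w\in\mathcal N$ has a policy $\pi^{\boldsymbol w}$ and a vector $\hat{\boldsymbol u}_{\boldsymbol w}\in[0,1]^g$ with*
$$\boldsymbol w\cdot\boldsymbol v^{\pi^{\boldsymbol w}}(s)\ge\sup_\pi\boldsymbol w\cdot\boldsymbol v^\pi(s)-\frac\alpha8,\qquad\|\hat{\boldsymbol u}_{\boldsymbol w}-\boldsymbol v^{\pi^{\boldsymbol w}}(s)\|_\infty\le\frac\alpha{16}.$$
*Then for every $\lambda$-Lipschitz $\mathrm W$, a mixture $\mu$ maximizing $\mathrm W(RH\sum_{\boldsymbol w}\mu_{\boldsymbol w}\hat{\boldsymbol u}_{\boldsymbol w})$ is $\varepsilon$-optimal at $s$. If $\mathrm W$ is concave, an $\varepsilon$-optimal mixture can be found with probability $1-\delta_1$ using $\mathrm{Poly}(g,M,\log\frac1{\delta_1})$ time and lookups of the $\hat{\boldsymbol u}_{\boldsymbol w}$.*

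### 4.2 The OFE Algorithm

Set $K=2\lfloor\log_2S\rfloor+2$, $\eta=\alpha/(80K)$, $\theta=\min\{\eta,1/(32H)\}$, and $\delta_0=\delta/3$. OFE runs two trackers, each on its own samples.

The *optimizer* uses the MDP itself as its arena. It has one task per $\boldsymbol w\in\mathcal N$, with reward $(1+\boldsymbol w\cdot\boldsymbol r/R)/2$ and all actions permitted. We call its width $e_1$ and write $f=e_1+4\theta$.

The *evaluator* has $Z=S+\lceil2SK\ln(1/\theta)\rceil$ and width $e_2$. Each of its nodes holds a frozen action $a_{\boldsymbol w}(z)$ for every $\boldsymbol w$. Its task $(\boldsymbol w,i)$ has reward $r_i/R$ and permits only $a_{\boldsymbol w}(z)$. Following these actions through the arena defines the *frozen policy* for $\boldsymbol w$, whose memory is the current node.

Each state $y$ has a designated evaluator node $h(y)$ and a loss bound $c(y)$. Initially there is one node per state, all frozen actions equal some fixed action, and $c\equiv1$.

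**Algorithm 1** Optimize–Freeze–Evaluate (OFE)

```
procedure AgentStep(s, W)
  if a run is in progress: return its next action
  if e1(s) > η: start an optimizer run at s; return its first action
  if c(s) > K f(s): Freeze()
  if e2(h(s)) > η: start an evaluator run at h(s); return its first action
  return the mixture of proposition 4.1 over the frozen policies
         started at h(s), with û_w = (L_{w,i}(h(s))) for i = 1..g

procedure Freeze()
  S_k ← {y : c(y) > k f(y)} for k = 0, 2, ..., K
  pick k in {0, 2, ..., K−2} with |S_{k+2}| ≥ |S_k|/2
  add a node z_y for each y in S_k, with a_w(z_y) ← π_w(y) for all w;
      its successor map sends y' to z_{y'} if y' in S_k, else to h(y')
  for y in S_{k+2}: h(y) ← z_y; c(y) ← (k+1) f(y)
```

A run consists of exploration actions, so the adversary cannot interrupt it.

### 4.3 Theoretical Analysis

Appendix A proves each statement below in full. The first resolves the difficulty of example 2.2.

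**Lemma 4.2** (Lazy Freezing). *Freeze always finds a suitable $k$, and afterwards $c(s)\le Kf(s)$. The evaluator never has more than $Z$ nodes. If lemma 3.2 holds for the optimizer, then at all times, for all $y$ and $\boldsymbol w$, the frozen policy from $h(y)$ has value at least $v^*_{\boldsymbol w}(y)-c(y)$ in task $\boldsymbol w$.*

When $D=S$, freezing is unnecessary. *Stationary OFE* runs a single tracker on the MDP, with the same $\eta,\theta,\delta_0$, no tasks, and $N=g\lceil1+H/\theta\rceil^S$. Whenever $e(s)\le\eta$, it outputs a stationary policy that is $\varepsilon/2$-optimal in the empirical MDP.

**Theorem 4.3** (Stationary Outputs). *Stationary OFE is a KWIK-AF learner for all $\lambda$-Lipschitz welfare functions, with sample complexity*
$$\tilde O\left(\frac{SA\,(S+\log\frac1\delta)}{(1-\gamma)^3}\left(\frac{\lambda^2R^2}{\varepsilon^2}+\frac{\lambda R}\varepsilon\right)\right).$$
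*For concave welfare, each step takes polynomial time.*

**Theorem 4.4** (OFE is a KWIK-AF Learner). *Run stationary OFE if $D=S$, and algorithm 1 otherwise. This is a KWIK-AF learner for all $\lambda$-Lipschitz welfare functions, with sample complexity*
$$\mathrm m\in\tilde O\left(\frac{SA\,(D+\log\frac1\delta)}{(1-\gamma)^3}\left(\frac{\lambda^2R^2}{\varepsilon^2}+\frac{\lambda R}\varepsilon\right)\right).$$
*For concave welfare, step $t$ takes $\mathrm{Poly}(S,A,g,H,\frac1\alpha,\log\frac t\delta)$ time.*

*Proof Sketch.* Both arenas have $\tilde O(S)$ nodes, so lemma 3.2 and (2) bound the exploration. Whenever the agent outputs a policy, lemmas 4.2 and 3.2 supply the two hypotheses of proposition 4.1. □

For the converse, *egalitarian welfare with endowments* is $\mathrm W(\mathbf V)=\lambda\min_i(V_i+\mathrm b_i)$, where $\mathbf b\ge\mathbf 0$. These functions are monotone, concave, and $\lambda$-Lipschitz.

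**Theorem 4.5** (Matching Lower Bound). *Let $S\ge16$, $A\ge2$, $\gamma\ge\frac12$, $\alpha\le\frac1{4000}$, and $\delta\le\frac14$. Every KWIK-AF learner for egalitarian welfare with endowments has*
$$\mathrm m\in\Omega\left(\frac{SAD\,\lambda^2R^2}{\varepsilon^2(1-\gamma)^3\log A}\right).$$
*The factor $\log A$ can be dropped if $g\ge4\lceil16\ln A\rceil+4$.*

*Proof Sketch.* Endowments let the adversary demand a specific value vector. Using a Hadamard matrix, $O(k)$ beneficiaries force the policy to follow any chosen pattern of $k$ signs, provided $k\lesssim\alpha^{-2}$. Two more beneficiaries must then be balanced against each other. Balancing them for every pattern requires $k$ hidden bits per state-action pair. □

Under the conditions of theorem 4.5, the bounds agree up to logarithms for all $\varepsilon\le\lambda R$ and constant $\delta$.

## 5 Conclusion

Serving every Lipschitz welfare function, from adversarially chosen states, costs a factor $\tilde\Theta(D)$ more than solving one scalar MDP with a simulator. With a bounded number of beneficiaries, the extra cost is only logarithmic.

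Two gaps remain beyond logarithms. For $\varepsilon>\lambda R$, our bounds differ by a factor $\varepsilon/(\lambda R)$. For learners restricted to stationary outputs, they differ by a factor $S/D$, so we do not know whether the memory in OFE's policies is necessary.

## References

B. Awerbuch. Complexity of network synchronization. *Journal of the ACM*, 1985.

M. G. Azar, R. Munos, and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.

Z. Chen and Z. Zhang. Optimal multi-reward reinforcement learning. arXiv:2609.36486, 2026.

C. Cousins, K. Asadi, E. Lobo, and M. L. Littman. On welfare-centric fair reinforcement learning. *Reinforcement Learning Conference*, 2024.

C. Dann, L. Li, W. Wei, and E. Brunskill. Policy certificates: Towards accountable reinforcement learning. *ICML*, 2019.

C. Jin, A. Krishnamurthy, M. Simchowitz, and T. Yu. Reward-free exploration for reinforcement learning. *ICML*, 2020.

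M. Kearns and S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 2002.

T. Lattimore and M. Hutter. PAC bounds for discounted MDPs. *ALT*, 2012.

L. Li, M. L. Littman, T. J. Walsh, and A. L. Strehl. Knows what it knows: A framework for self-aware learning. *Machine Learning*, 2011.

P. Ménard, O. D. Domingues, A. Jonsson, E. Kaufmann, E. Leurent, and M. Valko. Fast active learning for pure exploration in reinforcement learning. *ICML*, 2021.

S. Miryoosefi and C. Jin. A simple reward-free approach to constrained reinforcement learning. *ICML*, 2022.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.

A. Sidford, M. Wang, X. Wu, L. F. Yang, and Y. Ye. Near-optimal time and sample complexities for solving Markov decision processes with a generative model. *NeurIPS*, 2018.

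Y. Wang. Near-minimax sample complexity for multi-objective reinforcement learning under generative models. arXiv:2611.05562, 2026.

D. P. Woodruff and S. Zhou. Tight bounds for adversarially robust streams and sliding windows via difference estimators. *FOCS*, 2021.

J. Wu, V. Braverman, and L. F. Yang. Accommodating picky customers: Regret bound and exploration complexity for multi-objective reinforcement learning. *NeurIPS*, 2021.

T. Zahavy, B. O'Donoghue, G. Desjardins, and S. Singh. Reward is enough for convex MDPs. *NeurIPS*, 2021.

Z. Zhang, Y. Zhou, and X. Ji. Model-free reinforcement learning: From clipped pseudo-regret to sample complexity. *ICML*, 2021.

M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## A Proofs

### A.1 Proof of Lemma 3.2

**Step 1: Concentration.** Let $\bar X$ average $m$ independent copies of $X\in[0,1]$. Each of the following four inequalities fails with probability at most $\exp(-\Lambda)$:
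$$\pm(\bar X-\mathbb EX)\le\theta\operatorname{Var}X+\frac\Lambda{\theta m},\tag{3}$$
$$\pm\big(\sqrt{\bar X}-\sqrt{\mathbb EX}\big)\le\sqrt{\Lambda/m}.\tag{4}$$
Inequality (3) follows from $\mathbb E\exp(\pm\theta(X-\mathbb EX))\le\exp(\theta^2\operatorname{Var}X)$. Inequality (4) is the Chernoff–Hoeffding bound combined with $\mathrm{kl}(q\|p)\ge(\sqrt q-\sqrt p)^2$.

Label the nodes in order of creation, and give each triple (label, state, action) its own i.i.d. sequence of samples. Fix a pair $x$ and $k,m\le T$. Condition on the history just before the $k$th sample of $x$, if that sample is ever drawn. Entries $k,\dots,k+m-1$ of its sequence are then i.i.d., and all functions stored so far are fixed.

On these entries, require the upper bound in (3) for $Y(F_k)$ on every side, and both bounds in (3) for $e_k$. If $k>m$, also require (4) for every $F_k-F_{k-m}$ and for $e_{k-m}-e_k$. Since $k_i-k_{i-1}=m_i$, this covers every average used in the first $T$ steps.

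Let step $t$ play $a_t$ at $z_t$ and reach $z_t'$, and let $e^t$ be the width just before it. Since $\operatorname{Var}X\le\mathbb EX$, the same moment bound and Ville's inequality give
$$\sum_tP_{z_t,a_t}e^t\le(1+2\theta)\sum_te^t(z'_t)+\frac{2\Lambda}\theta\tag{5}$$
for all initial segments, except with probability $\exp(-\Lambda)$.

We have imposed at most $(6N+4)ZAT^2+1$ conditions, so all hold with probability at least $1-\delta_0$. Assume they do. Steps 2–4 concern the first $T$ steps of the tracker, and step 5 shows that it takes fewer than that.

**Step 2: Invariants.** For a side, define $B_xF=\mathbb E_xY(F)+\theta\operatorname{Var}_xY(F)$. If $F'\ge F$, then $\operatorname{Cov}(Y(F),F'-F)\ge-P_x(F'-F)$, because $Y(F)\in[0,1]$. Hence
$$B_xF'\ge B_xF+\gamma(1-2\theta)P_x(F'-F).\tag{6}$$
In particular, $B_x$ is monotone.

The increments of $L_j$ and $U_j$ are nonnegative and sum to the decrement of $e$. Thus $\hat{\mathbb E}_i[F_{k_i}-F_{k_{i-1}}]\le\hat\Delta_i$. Inequality (4) implies $\bar X-2\sqrt{\Lambda\bar X/m}\le\mathbb EX$, so the $i$th positive part in $q_F$ is at most $P_x(F_{k_i}-F_{k_{i-1}})$. Likewise, the $i$th positive part in $\omega$ is at most $P_x(e_{k_{i-1}}-e_{k_i})$.

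By (3), the first two terms of $q_F$ total at most $B_xF_{k_0}$, and $(1+2\theta)\hat{\mathbb E}_0e_{k_0}\ge P_xe_{k_0}-2\Lambda/(\theta m_0)$. Telescoping to $k_d=n$ and using (6), we get
$$q_F(x)\le B_xF,\qquad\omega(x)\ge\gamma P_xe+\frac{2\Lambda}{\theta n}.\tag{7}$$
These hold with $F_n$ and $e_n$, and so by monotonicity with all later functions. If $e(z)<1$, then every action has been sampled at $z$, and $e(z)$ is at least some past value of each $\omega(z,a)$. This proves claim 2.

The two sides satisfy $Y(L_j)+Y(U_j)=1-\gamma e(z')$. As $(x)_++(y)_+\ge(x+y)_+$, the definitions give
$$q_{L_j}(x)+q_{U_j}(x)+\omega(x)\ge1.\tag{8}$$
We now show that at all times
$$L_j(z)\le B_{z,\pi_j(z)}L_j,\qquad U_j(z)\le B_{z,a}U_j\quad\text{for all }a\in\mathcal A_j(z).\tag{9}$$
Both hold when $z$ is added, and the right sides only grow while $z$ is not updated. Consider an update at $z$. If $L_j(z)$ rises, it stays at most $l=q_{L_j}(z,\pi_j(z))$, and (7) applies. If $L_j(z)$ rises by the full $e(z)-e'$, then $U_j(z)$ is unchanged. Otherwise the new $L_j(z)$ is at least $l$. By (8), the new $U_j(z)$ is then at most $1-l-e'\le q_{U_j}(z,a)$ for each permitted $a$, and (7) applies again.

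**Step 3: Values.** Let $\psi(x)=x+2\theta x^2$. On $[0,1]$ it is convex, increasing, and 2-Lipschitz. Also $B_xF\le1$, because $\operatorname{Var}Y\le1-\mathbb EY$. For any $[0,1]$-valued $F$, therefore,
$$\psi(B_xF)\le\psi(\mathbb EY)+2\theta\operatorname{Var}Y=\mathbb E\psi(Y)\le(1-\gamma)(\mathbb E_x\varphi+2\theta)+\gamma P_x\psi(F).\tag{10}$$
If $F(z)\le B_{z,\pi(z)}F$ for all $z$, iterating (10) shows that $F\le\psi(F)$ exceeds the value of $\pi$ under $\varphi$ by at most $2\theta$. By (9), $L_j\le v_j^{\pi_j}+2\theta$. Applying this to $U_j$ and a deterministic optimal policy gives $U_j\le1-v_j^*+2\theta$. This proves claim 1.

**Step 4: The widths of one pair.** Fix $x$, and put $p_k=P_xe_k$ and $\Gamma_x=\sum_kp_k$, summed over its samples. The sequence $p_k$ is nonincreasing. Let $\omega_n$ be $\omega(x)$ after $n$ samples, and let $\Delta_i=p_{k_{i-1}}-p_{k_i}$. We claim that
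$$\big(\hat\Delta_i-4b_i\sqrt{\hat\Delta_i}\big)_+\ge\Delta_i-6b_i\sqrt{\Delta_i}.$$
This is trivial if $\sqrt{\Delta_i}\le6b_i$. Otherwise (4) makes the left side at least $(\sqrt{\Delta_i}-b_i)(\sqrt{\Delta_i}-5b_i)$, which suffices.

By (3), $(1+2\theta)\hat{\mathbb E}_0e_{k_0}\le(1+4\theta)p_{k_0}+2\Lambda/(\theta m_0)$. Using $\sum_i\Delta_i=p_{k_0}-p_n$ and $m_0>n/4$, and bounding $6b_i\sqrt{\Delta_i}$ by the AM–GM inequality, we obtain
$$\omega_n\le\gamma p_n+6\theta p_{k_0}+\frac{24\Lambda}{\theta n}+\sum_{i=1}^d\left(\frac\theta\ell\cdot\frac{n\Delta_i}{m_i}+\frac{9\ell\Lambda}{\theta n}\right).$$

Now sum over $n$. Since $k_0\ge(n+1)/2$, we have $\sum_np_{k_0}\le2\Gamma_x$. Also $\sum_n1/n\le\ell$ and $d\le\ell$. For a fixed window size $m_i=m$,
$$\Delta_i=\sum_{k=n-2m+1}^{n-m}(p_k-p_{k+1}).$$
Each $k$ occurs for at most $m$ values of $n$, and these satisfy $n\le2k_0\le2k$. This window size thus contributes at most $2\sum_kk(p_k-p_{k+1})\le2\Gamma_x$ to $\sum_n\sum_in\Delta_i/m_i$. There are at most $\ell$ window sizes. Including $\omega_0=1$,
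$$\sum_{n\ge0}\omega_n\le(\gamma+14\theta)\Gamma_x+34\ell^3\Lambda/\theta.\tag{11}$$

**Step 5: Counting steps.** Suppose that $T$ steps occur, and let $G=\sum_{t\le T}e^t(z_t)$, so that $G>\eta T$. We claim that $\sum_te^t(z_t')\le G+Z+1$.

To see this, replace each $e^t(z'_t)$ by its value after the update. This costs at most $Z$ in total, since each width falls by at most 1. Within a run, the new term equals $e^{t+1}(z_{t+1})$. The last term of a finished run is at most $\eta$, which is less than that run's first term in $G$. An unfinished run adds at most 1.

The greedy choice gives $e^t(z_t)\le\omega(z_t,a_t)$. Summing (11) over pairs and applying (5),
$$G\le(\gamma+14\theta)\Big((1+2\theta)(G+Z+1)+\frac{2\Lambda}\theta\Big)+\frac{34ZA\ell^3\Lambda}\theta.$$
Since $(\gamma+14\theta)(1+2\theta)\le\gamma+16\theta\le1-\frac1{2H}$, we get $\eta T<G\le76HZA\ell^3\Lambda/\theta$. This contradicts (1). □

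### A.2 Proof of Proposition 4.1

**Rounding.** Given $\|\boldsymbol w\|_1\le1$, draw $M$ independent vectors. Each equals the $i$th basis vector times $\operatorname{sign}w_i$ with probability $|w_i|$, and is zero otherwise. Their average $\boldsymbol w'$ lies in $\mathcal N$. By Hoeffding's inequality, with probability at least $1-2SA\exp(-M\alpha^2/512)\ge\frac12$, all $SA$ mean reward vectors $\bar{\boldsymbol r}$ satisfy $|(\boldsymbol w-\boldsymbol w')\cdot\bar{\boldsymbol r}|\le R\alpha/16$.

In that case $|(\boldsymbol w-\boldsymbol w')\cdot\boldsymbol v|\le\alpha/16$ for every normalized value vector $\boldsymbol v$ attainable from $s$. For each such $\boldsymbol v$,
$$\boldsymbol w\cdot\hat{\boldsymbol u}_{\boldsymbol w'}\ge\boldsymbol w'\cdot\boldsymbol v^{\pi^{\boldsymbol w'}}(s)-\tfrac{2\alpha}{16}\ge\boldsymbol w'\cdot\boldsymbol v-\tfrac{4\alpha}{16}\ge\boldsymbol w\cdot\boldsymbol v-\tfrac{5\alpha}{16}.\tag{12}$$

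**General welfare.** By $\ell_1$–$\ell_\infty$ duality, (12) places every attainable $\boldsymbol v$ within $5\alpha/16$ of the convex hull of the $\hat{\boldsymbol u}_{\boldsymbol w}$. The true value of any mixture is within $\alpha/16$ of its estimate. The maximizing mixture therefore loses at most $\lambda RH\cdot6\alpha/16\le\varepsilon$.

**Concave welfare.** Let $\mathrm F(\boldsymbol x)=\mathrm W(RH\boldsymbol x)/(\lambda RH)$, which is 1-Lipschitz. Run $I=\lceil64g/\alpha^2\rceil$ rounds of online gradient descent over the unit $\ell_1$ ball. At iterate $\boldsymbol w_t$, do the following.

1. Draw $\lceil\log_2(I/\delta_1)\rceil$ roundings of $\boldsymbol w_t$. Among their estimates, let $\boldsymbol u_t$ maximize $\boldsymbol w_t\cdot\boldsymbol u_t$.
2. By convex optimization, find $\boldsymbol x_t\in[0,1]^g$ that maximizes $\mathrm F(\boldsymbol x)-\boldsymbol w_t\cdot\boldsymbol x$ to within $\alpha/4$.
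3. Incur the loss function $\boldsymbol w\mapsto\boldsymbol w\cdot(\boldsymbol u_t-\boldsymbol x_t)$.

With probability $1-\delta_1$, every $\boldsymbol u_t$ satisfies (12). The domain has Euclidean diameter 2 and the gradients have norm at most $\sqrt g$, so the average regret is at most $2\sqrt{g/I}\le\alpha/4$ (Zinkevich, 2003). Writing bars for averages, every attainable $\boldsymbol v$ satisfies
$$\mathrm F(\bar{\boldsymbol u})\ge\mathrm F(\bar{\boldsymbol x})-\|\bar{\boldsymbol u}-\bar{\boldsymbol x}\|_\infty\ge\frac1I\sum_t\big(\mathrm F(\boldsymbol x_t)+\boldsymbol w_t\cdot(\boldsymbol u_t-\boldsymbol x_t)\big)-\frac\alpha4\ge\mathrm F(\boldsymbol v)-\frac{13\alpha}{16}.$$
The uniform mixture of the selected policies loses at most $\alpha/16$ more. □

### A.3 Proof of Lemma 4.2

Write $\mathcal S_k$ for the sets in Freeze. They decrease with $k$, and $s\in\mathcal S_K$. If no $k$ were suitable, then $|\mathcal S_K|<S/2^{K/2}<1$, which is impossible. Since $s\in\mathcal S_{k+2}$, afterwards $c(s)=(k+1)f(s)\le Kf(s)$.

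A call adds at most $2|\mathcal S_{k+2}|$ nodes. For each $y\in\mathcal S_{k+2}$, it multiplies $c(y)$ by at most $\frac{k+1}{k+2}\le1-\frac1K$. Since $4\theta\le c(y)\le1$, this happens at most $K\ln(1/\theta)$ times per state. The bound on nodes follows.

We prove the value bound by induction over calls. It is trivial for $c\equiv1$, and the value of an existing node never changes. By lemma 3.2, the optimizer's current policy satisfies $v_{\boldsymbol w}^{\pi_{\boldsymbol w}}\ge v^*_{\boldsymbol w}-f$. Also $f(y)\ge\gamma P_{y,a}f$ for all $y$ and $a$, so $\gamma^tf(s_t)$ is a nonnegative supermartingale under any policy.

From a new node $z_y$, the frozen policy follows $\pi_{\boldsymbol w}$ until the first time $\tau$ that it leaves $\mathcal S_k$. It then continues from $h(s_\tau)$, whose value is at least
$$v^*_{\boldsymbol w}(s_\tau)-c(s_\tau)\ge v_{\boldsymbol w}^{\pi_{\boldsymbol w}}(s_\tau)-kf(s_\tau).$$
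By optional stopping, the value from $z_y$ is at least
$$v_{\boldsymbol w}^{\pi_{\boldsymbol w}}(y)-k\,\mathbb E\big[\gamma^\tau f(s_\tau);\ \tau<\infty\big]\ge v^*_{\boldsymbol w}(y)-(k+1)f(y).\qquad\square$$

### A.4 Proof of Theorem 4.3

Here $Z=S$, $\ln N=\tilde O(S)$, and
$$\frac H{\theta\eta}=\tilde O\Big(\frac H{\alpha^2}+\frac{H^2}\alpha\Big)=\tilde O\Big(H^3\Big(\frac{\lambda^2R^2}{\varepsilon^2}+\frac{\lambda R}\varepsilon\Big)\Big).\tag{13}$$
Lemma 3.2 thus gives the exploration bound.

Take a grid of $[0,1]^S$ with mesh at most $\theta/H$ and $N/g$ points. Apply (3) to $Y(F)$ for each grid point $F$, each $\varphi=r_i/R$, each pair $x$, and its first $n\le T$ samples. The total failure probability is at most $2SATN\exp(-\Lambda)\le\delta_0$. Rounding $F$ to the grid changes each of the two means, and the variance, by at most $\theta/H$. So for all $F\in[0,1]^S$,
$$|\hat{\mathbb E}_xY(F)-\mathbb E_xY(F)|\le\theta\operatorname{Var}_xY(F)+\frac\Lambda{\theta n_x}+\frac{3\theta}H.\tag{14}$$

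Fix a stationary $\pi$ and a beneficiary $i$. Let $\hat v$ be the corresponding normalized value in the empirical MDP, where unsampled pairs are zero-reward loops. Then $\hat v(s)=\sum_a\pi(a|s)\hat{\mathbb E}_{s,a}Y(\hat v)$. Put $\Phi=\psi(\hat v)-e-8\theta$.

If $e(s)<1$, the properties of $\psi$, together with (14) and (10), give
$$\psi(\hat v(s))\le\sum_a\pi(a|s)\Big((1-\gamma)(\mathbb E_{s,a}\varphi+8\theta)+\gamma P_{s,a}\psi(\hat v)+\frac{2\Lambda}{\theta n_{s,a}}\Big).$$
Claim 2 of lemma 3.2 turns this into $\Phi(s)\le\sum_a\pi(a|s)\big((1-\gamma)\mathbb E_{s,a}\varphi+\gamma P_{s,a}\Phi\big)$. If $e(s)=1$, then $\Phi(s)<0\le v_i^\pi(s)$. The two cases yield $\max(\Phi-v_i^\pi)_+\le\gamma\max(\Phi-v_i^\pi)_+$, so $\hat v\le v_i^\pi+e+8\theta$.

The same argument for $1-\varphi$ and $1-\hat v$ gives the reverse bound. When $e(s)\le\eta$, every stationary policy is therefore evaluated to within $9\eta\le\alpha/16$. The output loses at most $\varepsilon/2+\varepsilon/8$.

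For concave Lipschitz welfare in a known MDP, an $\varepsilon/2$-optimal stationary policy is computable in polynomial time (Cousins et al., 2024, proposition 4.1). This gives the running time. □

### A.5 Proof of Theorem 4.4

Theorem 4.3 covers $D=S$. Otherwise, assume the conclusions of lemma 3.2 for both trackers, which fail with probability at most $2\delta/3$. Each tracker has $\tilde O(S)$ nodes and at most $g|\mathcal N|$ tasks, and every exploration action belongs to a run. Equations (1), (2) and (13) give the sample complexity.

When the agent outputs a policy at $s$, we have $c(s)\le K(\eta+4\theta)\le\alpha/16$. The value of task $\boldsymbol w$ is $(1+\boldsymbol w\cdot\boldsymbol v)/2$, so lemma 4.2 gives the first hypothesis of proposition 4.1. Each evaluator task permits only one policy, and $e_2(h(s))\le\eta$. Lemma 3.2 then bounds the error of $\hat{\boldsymbol u}_{\boldsymbol w}$ by $\eta+2\theta\le\alpha/16$, which is the second hypothesis. Neither hypothesis involves $\mathrm W$, so the output is correct however $\mathrm W$ was chosen.

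For concave welfare, use the efficient planner at step $t$ with $\delta_1=\delta/(6t^2)$. These failure probabilities sum to less than $\delta/3$. The widths, exploration actions, and successor maps are computed without any task's estimates. The agent therefore needs to store only its transcript, which has fewer than $2T$ samples and at most $Z$ freezes, where $T$ and $Z$ are those of the evaluator. It computes a requested $\hat{\boldsymbol u}_{\boldsymbol w}$ and its frozen policy by reprocessing this transcript for the $g+1$ tasks that involve $\boldsymbol w$. This takes polynomial time. □

### A.6 Proof of Theorem 4.5

**The adversary.** Fix a finite list of queries, each a state and a welfare function. The adversary always presents the welfare function of the first unanswered query. An output at that query's state answers it. After every output, the agent is moved to the state of the first query still unanswered. We stop when the list is exhausted, or when the agent attempts more than $\mathrm m$ exploration actions. With probability at least $3/4$, all queries are answered correctly.

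**The instances.** Let $\beta=200\alpha$ and $n_C=\lceil16\ln A\rceil$. Suppose first that $g\ge4(n_C+1)$. Let $k$ be the largest power of two not exceeding $\min\{S/4,\ g/4,\ \beta^{-2}\}$, so that $k=\Omega(D)$.

There are $\lfloor S/2\rfloor$ roots and $2k$ absorbing leaves $(j,y)\in[k]\times\{\pm1\}$. Any spare states are absorbing and unused. Action $a$ at root $s$ stays there with probability $\gamma$. Otherwise it exits, choosing leaf $(j,y)$ with probability $(1+\beta y\xi_{saj})/(2k)$. The signs $\xi_{saj}$ are unknown, and there are $n=\lfloor S/2\rfloor Ak\ge16$ of them.

Let $Q$ be a $k\times k$ Hadamard matrix. Choose codewords $C(a)\in\{\pm1\}^{n_C}$ at pairwise Hamming distance at least $n_C/4$. These exist because random codewords fail with probability at most $\binom A2\exp(-n_C/8)<1$. Let $u(a)=1$ for the first action and $u(a)=-1$ for the others. We define three kinds of *signal*, each zero where unspecified.

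- The balance signal is $u(a)$ at every leaf.
- For $l\le k$, the $l$th Hadamard signal is $u(a)\,y\,Q_{lj}$ at leaf $(j,y)$.
- For $l\le n_C$, the $l$th code signal is $C_l(a)$ at every root.

Each signal $\chi$ has two beneficiaries, with rewards $R(1\pm\chi)/2$. This uses $2(1+k+n_C)\le g$ beneficiaries, and the rest duplicate the first.

Let $\boldsymbol x$ list the normalized values of the signals under a policy. For a target $\boldsymbol t$ with entries in $[-1,1]$, the endowments $RH(1\mp t_l)/2$ give welfare $\lambda RH(1-\|\boldsymbol x-\boldsymbol t\|_\infty/2)$. If $\boldsymbol t$ is attainable, a policy is thus $\varepsilon$-optimal exactly when $\|\boldsymbol x-\boldsymbol t\|_\infty\le2\alpha$.

**Values of a policy.** Start any policy at root $s$, and drop $s$ from the notation. The leaves have total normalized occupancy $\kappa=\gamma/(1+\gamma)\in[\frac13,\frac12]$. Let $\nu_a$ be the share of action $a$ in the root's occupancy. Exits through $a$ then account for leaf occupancy $\kappa\nu_a$.

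Write the discounted mean of $u$, given an exit through $a$ to $(j,y)$, as $\mu_{aj}+y\tau_{aj}$, so that $|\mu_{aj}|,|\tau_{aj}|\le1$. The quantities $\nu,\mu,\tau$ depend on the policy but not on $\xi$, because $\xi$ affects only which leaf is chosen. The balance signal has value
$$\frac\kappa k\sum_{a,j}\nu_a(\mu_{aj}+\beta\xi_{aj}\tau_{aj}).$$
The Hadamard signals have values $\kappa Q\boldsymbol\rho/k$, where $\rho_j=\sum_a\nu_a(\tau_{aj}+\beta\xi_{aj}\mu_{aj})$. The code signals have values $(1-\kappa)\sum_a\nu_aC(a)$.

**The queries.** For each root, action $a$, and $\boldsymbol\sigma\in\{\pm1\}^k$, ask for the target
$$\big(0,\ \ \kappa Q\boldsymbol\sigma/(2k),\ \ (1-\kappa)C(a)\big).$$
It is attainable under every $\xi$. Play $a$ at the root, and take $\tau_{aj}=\sigma_j/(2(1-\beta^2))$ and $\mu_{aj}=-\beta\xi_{aj}\tau_{aj}$, which satisfy $|\mu_{aj}|+|\tau_{aj}|\le1$.

Consider a correct answer. Averaging the errors of its code signals gives $1-\nu_a\le8\alpha$. Its Hadamard signals give $\|Q(\boldsymbol\rho-\boldsymbol\sigma/2)\|_\infty\le6\alpha k$, and so $\|\boldsymbol\rho-\boldsymbol\sigma/2\|_2\le6\alpha k$. Since $|\rho_j-\nu_a\tau_{aj}|\le8\alpha+\beta$,
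$$\frac1k\sum_j\Big|\nu_a\tau_{aj}-\frac{\sigma_j}2\Big|\le6\alpha\sqrt k+8\alpha+\beta.\tag{15}$$

**The answers reveal the signs.** Suppose that one list of answers is correct under both $\xi$ and $\xi'$. Fix a root and an action $a$, and consider the query with $\boldsymbol\sigma=\xi_{a\cdot}$. Subtracting the two values of the balance signal gives
$$\Big|\frac1k\sum_{a',j}\nu_{a'}(\xi_{a'j}-\xi'_{a'j})\tau_{a'j}\Big|\le\frac{12\alpha}\beta.$$
Actions $a'\ne a$ contribute at most $16\alpha$ to this sum. The fraction of indices $j$ with $\xi_{aj}\ne\xi'_{aj}$ equals $\frac1k\sum_j(\xi_{aj}-\xi'_{aj})\sigma_j/2$. By (15), this fraction is at most
$$\frac{12\alpha}\beta+12\alpha\sqrt k+32\alpha+2\beta\le0.06+0.06+0.008+0.1<\frac14.$$
So $\xi$ and $\xi'$ differ in fewer than $n/4$ places. By Hoeffding's inequality, any list of answers is correct for at most an $\exp(-n/8)$ fraction of the sign arrays.

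Now draw $\xi$ uniformly. Each sample has $\chi^2$ divergence, and hence KL divergence, at most $\beta^2/H$ from the instance with $\xi=0$. By the chain rule, the transcript has mutual information at most $\mathrm m\beta^2/H$ with $\xi$. Fano's inequality gives
$$\frac34\cdot\frac n8\le\frac{\mathrm m\beta^2}H+\ln2.$$
Hence $\mathrm m\ge nH/(20\beta^2)=\Omega(SADH/\alpha^2)$, as claimed.

**Few beneficiaries.** If $g<4(n_C+1)$, then $D=O(\log A)$, and it suffices to prove $\mathrm m=\Omega(SAH/\alpha^2)$. We use the standard best-action argument. Take $k=1$, and give every beneficiary reward $R$ at the leaf $y=1$ and zero elsewhere. Ask one query per root, with zero endowments. A policy then has normalized value $\kappa(1+\beta\sum_a\nu_a\xi_{sa})/2$.

In the base instance, $\xi_{s1}=\frac12$ at every root, and all other entries are zero. Some pair $(s,a)$ with $a\ne1$ is sampled at most $\mathrm m/(\lfloor S/2\rfloor(A-1))$ times in expectation. The alternative instance changes that entry to 1.

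A correct answer at $s$ has $\nu_1\ge0.94$ in the base instance and $\nu_1\le0.06$ in the alternative. The KL divergence between the two transcripts is therefore at least $\mathrm{kl}(\frac34\|\frac14)>\frac12$. Only samples of $(s,a)$ contribute to it, each at most $\beta^2/H$. Thus $\mathrm m\ge\lfloor S/2\rfloor(A-1)H/(2\beta^2)$. □
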